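# Feasible GMM and the Oracle Efficiency Bound under Misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract.** For misspecified linear moment models, Kang (2026) derives the efficiency bound $V_{ME}=(G'W^*G)^{-1}$, which is attained by an infeasible oracle. The ratio of the GMM variance to this bound can be arbitrarily large. We ask how small the worst-case ratio can be for a feasible estimator that must recover the true parameter when the model is correct, but is free to choose its estimand otherwise. For any linear combination of the parameters, the answer is exactly $1/(1-\bar\rho^2)$, where $\bar\rho$ is the largest moment–Jacobian correlation over the parameter space. The degree of misspecification does not enter. On an ellipsoid, dividing the GMM criterion by a quadratic barrier attains this value for all linear combinations at once. We then ask when $\bar\rho$ can be replaced by the correlation at the estimand, in the strong sense that conventional efficient-GMM standard errors stay valid under every misspecification. This is possible if and only if the covariance matrix has the homoskedastic Kronecker form and $\bar\rho\le 0.8335\ldots$, the root of $\rho\operatorname{artanh}\rho=1$.

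## 1 Introduction

The generalized method of moments (GMM) of Hansen (1982) combines more moment conditions than there are parameters by means of a weighting matrix $W$. When the conditions hold, all choices of $W$ estimate the same parameter. The best attainable variance is then $V_0=(G'\Sigma_{11}^{-1}G)^{-1}$, where $G$ is the Jacobian and $\Sigma_{11}$ is the variance of the moments (Chamberlain (1987)).

When the conditions fail, GMM converges to a pseudo-true value $\theta_W$, and sampling error in the Jacobian enters its variance (Imbens (1997), Hall and Inoue (2003)). Kang (2026) studies an oracle that knows the population moments and Jacobian at $\theta_W$. In linear models its variance is the misspecification-efficient (ME) bound $V_{ME}=(G'W^*G)^{-1}$, where $W^*$ is the inverse variance of the moments after projection on the Jacobian. The bound does not depend on which pseudo-true value is targeted. In homoskedastic instrumental variables (IV) regression, Kang's Remark 1 gives

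$$
\frac{V_{GMM}}{V_{ME}}\approx\frac{1}{1-\rho^2}\Big(1+\frac{J}{\mu^2}\Big), \tag{1}
$$

where $\rho$ is the moment–Jacobian correlation, $J$ is the population overidentification statistic, and $\mu^2$ is the concentration parameter.

Since $V_{ME}$ is common to all the pseudo-true values, it is a natural benchmark for estimators with different targets. How much of (1) is the cost of doing without the oracle, and how much comes from the way GMM defines its target? We require only that the target be smooth and equal the true parameter whenever the model is correct. We then minimize the worst-case ratio to $V_{ME}$ over all such targets.

First, we propose a barrier GMM estimator, which divides the GMM criterion by the quadratic function defining an ellipsoidal parameter space. It obeys a deterministic stability inequality with constant one, at every degree of misspecification and every rank of the Jacobian. It agrees with GMM to first order under correct specification.

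Second, we show that the minimax ratio is $1/(1-\bar\rho^2)$. This holds for every parameter space, every linear combination of the parameters, and arbitrary heteroskedasticity. Correctly specified models alone already force this value. Thus the first factor in (1) is necessary in the worst case, and the second can be removed entirely.

Third, we determine when the variance can be kept below the conventional formula $V_0$ at every distribution. This requires a Kronecker covariance matrix and $\bar\rho\le0.8335\ldots$, whatever the numbers of moments and parameters. Under these conditions an explicit estimator succeeds.

These gains come from changing the estimand, and they do not improve inference on $\theta_W$ itself. Existing efficiency results under global misspecification take the estimand as given (Imbens (1997), Kang (2026), Chow and Kasahara (2026)). Andrews, Chen, and Tecchio (2025) stress that choosing an estimator means choosing an estimand. Optimizing over Fisher-consistent functionals is a principle of robust statistics (Hampel (1974)), and Crump et al. (2009) select a treatment-effect estimand for its precision. Work on local misspecification, such as Armstrong and Kolesár (2021) and Kline (2026), concerns a regime in which $J/\mu^2$ vanishes.

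The closest estimator we know is the square-root ridge IV estimator of Qu and Kwon (2024), which also regularizes without losing consistency under a correct model. Our criterion is continuously updated in the sense of Hansen, Heaton, and Yaron (1996). Algebraically it is least squares under an indefinite quadratic normalization, a device used for ellipse fitting by Fitzgibbon, Pilu, and Fisher (1999). The term it eliminates corresponds to the residual term in the least squares perturbation bound of Golub and Wilkinson (1966). Bounds on endogeneity also appear in Lee et al. (2022) and Angrist and Kolesár (2024), where they protect conventional inference against a single weak instrument. To our knowledge, the stability inequality, the minimax value, and the threshold are new.

Section 2 gives the setup and Section 3 introduces the estimator. Section 4 derives the minimax bound, Section 5 treats conventional standard errors, and Section 6 concludes. All proofs are in the Appendix.

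### 1.1 Notation

For a positive semidefinite $A$, let $\|x\|_A^2=x'Ax$. Inequalities between symmetric matrices refer to the positive semidefinite order, and $\operatorname{eig}_{\max}$ is the largest eigenvalue. The derivative of a map $T$ is $\partial T$. A dot denotes differentiation along a path.

## 2 The Setup

**Assumption 1.**

1. The observations $X_1,\dots,X_n$ are i.i.d., and $g(X,\theta)=g(X,0)+G(X)\theta\in\mathbb R^m$, with $\theta\in\mathbb R^p$ and $m>p$.
2. The augmented moment $\psi(X)=\operatorname{vec}[g(X,0),G(X)]$ has mean $\gamma$ and positive definite covariance matrix $\Sigma$.
3. The parameter space $\Theta\subset\mathbb R^p$ is open and nonempty.

We hold $\Sigma$ fixed and let $\gamma$ vary. As in Kang (2026), weighting matrices are nonrandom. Remark 2 discusses their estimation.

Let $L(\theta)=(1,\theta')\otimes I_m$, and identify each $h\in\mathbb R^{m(p+1)}$ with the affine function $h(\theta)=L(\theta)h$. The population moments are then $g(\theta)=\gamma(\theta)=g(0)+G\theta$, and $\Sigma_{11}(\theta)=L(\theta)\Sigma L(\theta)'$ is the variance of $g(X,\theta)$.

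Let $\Sigma_{11,2}$ be the residual variance from the linear regression of $g(X,\theta)$ on $\operatorname{vec}G(X)$. It does not depend on $\theta$, because $G(X)\theta$ is a linear function of the regressors (Kang (2026), Corollary 2). Define

$$
W^*=\Sigma_{11,2}^{-1},\qquad V_{ME}=(G'W^*G)^{-1},\qquad V_0(\theta)=(G'\Sigma_{11}(\theta)^{-1}G)^{-1}.
$$

Let $\rho(\theta)$ be the largest canonical correlation between $g(X,\theta)$ and $\operatorname{vec}G(X)$. By these definitions,

$$
\max_{h\ne0}\frac{\|h(\theta)\|_W^2}{\|h\|_{\Sigma^{-1}}^2}=\operatorname{eig}_{\max}(W\Sigma_{11}(\theta)),
\qquad
\operatorname{eig}_{\max}(W^*\Sigma_{11}(\theta))=\frac1{1-\rho(\theta)^2}. \tag{2}
$$

Put $\bar\rho=\sup_{\theta\in\Theta}\rho(\theta)$. Then $\bar\rho<1$ exactly when $\Theta$ is bounded. In the IV setting of (1), $\rho(\theta)$ is the absolute correlation between the structural and first-stage errors, so $\bar\rho$ is a bound on endogeneity.

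Let $\mathcal G$ be the set of $\gamma$ such that $G$ has rank $p$ and $g$ has no zero outside $\Theta$. It is open. It consists of the correctly specified points

$$
\mathcal G_0=\{\gamma\in\mathcal G: g(\theta)=0\text{ for some }\theta\in\Theta\},
$$

which form a relatively closed smooth submanifold, together with all full-rank points at which $g$ has no zero. The size of the misspecification is unrestricted.

An **estimand** for $\theta$ is a continuously differentiable map $T:\mathcal G\to\mathbb R^p$ that returns the zero of $g$ at every point of $\mathcal G_0$. An estimand for $a'\theta$ is a real-valued map defined in the same way. If $\widehat\gamma$ is the sample mean of $\psi(X_i)$, the delta method gives

$$
\sqrt n\,(T(\widehat\gamma)-T(\gamma))\overset d\longrightarrow N(0,V_T(\gamma)),\qquad V_T=\partial T\,\Sigma\,\partial T'. \tag{3}
$$

Restricting attention to functions of $\gamma$ does not weaken our lower bounds. On the family $\psi(X)\sim N(\gamma,\Sigma)$, every functional of the distribution is a function of $\gamma$, and no regular estimator of $T(\gamma)$ has asymptotic variance below $V_T$ (Hájek (1970)).

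The pseudo-true value $\theta_W=-(G'WG)^{-1}G'Wg(0)$ is an estimand, with variance

$$
V_{GMM}(W)=(G'WG)^{-1}\operatorname{Var}\big(G'Wg(X,\theta_W)+G(X)'Wg(\theta_W)\big)(G'WG)^{-1}. \tag{4}
$$

## 3 Barrier GMM under Misspecification

### 3.1 The Estimator and a Stability Inequality

In this section $\Theta=\{\theta:D(\theta)>0\}$ is an ellipsoid, where

$$
D(\theta)=1-(\theta-c)'M(\theta-c),\qquad M>0.
$$

For $W>0$, define

$$
T_B(\gamma)=\operatorname*{arg\,min}_{\theta\in\Theta}\frac{g(\theta)'Wg(\theta)}{D(\theta)},
\qquad
\lambda(\gamma)=\inf_{\theta\in\Theta}\frac{g(\theta)'Wg(\theta)}{D(\theta)}. \tag{5}
$$

If $g$ has a zero in the closure $\overline\Theta$, then $\lambda=0$, and we let $T_B$ be the zero nearest to $c$ in the norm $\|\cdot\|_M$. The **barrier GMM estimator** is $\widehat\theta_B=T_B(\widehat\gamma)$. Write

$$
H(\gamma)=G'WG+\lambda(\gamma)M.
$$

**Theorem 1.** *The map $T_B$ is well defined on all of $\mathbb R^{m(p+1)}$. For any $\gamma$ and $\widetilde\gamma$,*

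$$
\|T_B(\gamma)-T_B(\widetilde\gamma)\|_{H(\gamma)}\le\max_{\theta\in\overline\Theta}\|\gamma(\theta)-\widetilde\gamma(\theta)\|_W. \tag{6}
$$

The right side involves only the difference between the two moment functions. For GMM, an error in the Jacobian is multiplied by the level $g(\theta_W)$, as in (4). In (6) the level enters only through $\lambda$, where it strengthens the inequality.

### 3.2 Asymptotic Distribution and Uniform Inference

**Corollary 1.** *Under Assumption 1, $T_B$ is an estimand. For every $\gamma\in\mathcal G$,*

$$
T_B=c-H^{-1}G'Wg(c),\qquad
V_{T_B}\le\Big(\sup_{\theta\in\Theta}\operatorname{eig}_{\max}(W\Sigma_{11}(\theta))\Big)H^{-1}, \tag{7}
$$

*and $\lambda$ is the largest root of $\det\big([g(c),G]'W[g(c),G]-\lambda\operatorname{diag}(1,-M)\big)=0$. On $\mathcal G_0$, $V_{T_B}=V_{GMM}(W)$. With $W=W^*$,*

$$
V_{T_B}\le\frac{(G'W^*G+\lambda M)^{-1}}{1-\bar\rho^2}\le\frac{V_{ME}}{1-\bar\rho^2}\qquad\text{on all of }\mathcal G. \tag{8}
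$$

The estimator is thus a ridge version of GMM whose penalty is its own minimized criterion. Like limited information maximum likelihood (LIML), it requires one eigenvalue calculation.

Because (6) needs no rank condition, it also gives a Wald confidence set that tolerates weak identification. Let $\widehat\Sigma$ be the sample covariance matrix of $\psi(X_i)$. Let $\widehat q$ be the $1-\alpha$ quantile of $\max_{\theta\in\overline\Theta}\|h(\theta)\|_W^2$ when $h\sim N(0,\widehat\Sigma)$.

**Corollary 2.** *Fix $\epsilon>0$. Let $\mathcal F$ contain all distributions with $\Sigma\ge\epsilon I$ and $E\|\psi(X)-\gamma\|^3\le1/\epsilon$, with no restriction on $\gamma$. Then*

$$
\liminf_{n\to\infty}\inf_{F\in\mathcal F}P_F\big(n\|\widehat\theta_B-T_B(\gamma)\|^2_{H(\widehat\gamma)}\le\widehat q\big)\ge1-\alpha .
$$

This set is conservative under strong identification, where (3) can be used instead. Kleibergen and Zhan (2025) obtain robustness to both weak identification and misspecification for the continuously updated pseudo-true value, using a score test.

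**Example: Linear IV.** Let $g(\theta)=E[Z_i(Y_i-X_i\theta)]$, with a scalar regressor $X_i$ and $\Theta=(l,u)$. Equation (13) in the Appendix gives the closed form

$$
T_B=\frac{u\,\|g(l)\|_W+l\,\|g(u)\|_W}{\|g(l)\|_W+\|g(u)\|_W}.
$$

Suppose that $W$ is diagonal and that the single-instrument estimands $\theta_j$ lie in $\Theta$. Then $\theta_W$ averages the $\theta_j$ with weights $w_j\propto W_{jj}E[Z_{ij}X_i]^2$. Factoring $(u-T_B)^2\|g(l)\|_W^2-(T_B-l)^2\|g(u)\|_W^2=0$ as a difference of squares gives

$$
\sum_j w_j\big[(u-T_B)(\theta_j-l)+(T_B-l)(u-\theta_j)\big](\theta_j-T_B)=0.
$$

Hence $T_B$ is also a positively weighted average of the $\theta_j$. The LIML estimand need not have this property (Kolesár (2013)).

**Remark 1 (Bias).** Suppose that $G$ has rank $p$ and that a structural value $\theta_0\in\Theta$ violates the moment conditions. Applying (6) to $g(\cdot)$ and $g(\cdot)-g(\theta_0)$ yields $\|G(T_B-\theta_0)\|_W\le\|g(\theta_0)\|_W$. This is also the sharp bound for $\theta_W$. The barrier therefore does not increase worst-case bias over violations of a given norm.

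## 4 Minimax Efficiency Relative to the ME Bound

We now show that the constant in (8) cannot be improved, and that it is the right constant for any parameter space.

**Theorem 2.** *Suppose Assumption 1 holds, and let $a\in\mathbb R^p$ be nonzero. Then*

$$
\inf_t\ \sup_{\gamma\in\mathcal G}\ \frac{V_t(\gamma)}{a'V_{ME}\,a}=\frac1{1-\bar\rho^2}, \tag{9}
$$

*where the infimum is over all estimands $t$ for $a'\theta$, and $1/0=\infty$. The value is unchanged if the supremum is restricted to $\mathcal G_0$. If $\Theta$ is an ellipsoid, then $t=a'T_B$ with $W=W^*$ attains it for every $a$. In contrast, the supremum is infinite for $t=a'\theta_W$, for every $W>0$.*

Allowing arbitrary misspecification therefore leaves the minimax ratio unchanged. For instance, if $\Theta$ is an ellipsoid with $\bar\rho=0.5$, the asymptotic standard deviation of barrier GMM never exceeds the oracle's by more than 16 percent. Simply constraining GMM to $\Theta$ gives no such guarantee: its ratio diverges along a sequence on which $\theta_W$ stays at one interior point.

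The correlation bound in (9) is imposed through $\Theta$, and misspecified distributions whose GMM pseudo-true values lie outside $\Theta$ are included. The cost of the guarantee is that $T_B$ depends on $\Theta$ when the model is misspecified. By (7), it is shrunk toward $c$ by an amount that depends on the lack of fit.

## 5 Conventional Standard Errors under Misspecification

Theorem 2 charges every distribution for the largest correlation in $\Theta$. A stronger requirement is

$$
V_T(\gamma)\le V_0(T(\gamma)). \tag{10}
$$

By (2), this implies $V_T\le V_{ME}/(1-\rho(T)^2)$. It also means that the usual efficient-GMM Wald intervals, centered at $T(\widehat\gamma)$, have asymptotic coverage for $T(\gamma)$ at or above the nominal level.

We say that $\Sigma$ has **Kronecker form** if $\Sigma=\Omega\otimes Q$, with $\Omega$ of order $p+1$ and $Q$ of order $m$. This is the limiting covariance structure in the homoskedastic setting of (1). In that case $V_0(\theta)=V_{ME}/(1-\rho(\theta)^2)$. Let $\rho^*=0.8335\ldots$ be the positive root of $\rho\operatorname{artanh}\rho=1$.

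**Theorem 3.** *Suppose Assumption 1 holds with $\Theta=\{\theta:\rho(\theta)<\bar\rho\}$, where $\bar\rho\le1$. The following are equivalent.*

*(a) Some estimand satisfies (10) on all of $\mathcal G$.*

*(b) Some estimand satisfies (10) on an open set containing $\mathcal G_0$.*

*(c) $\Sigma$ has Kronecker form and $\bar\rho\le\rho^*$.*

*Under (c), an estimand satisfying (a) is*

$$
T_A(\gamma)=\operatorname*{arg\,min}_{\theta:\ \rho(\theta)<\rho^*}\ \frac{\sqrt{1-\rho(\theta)^2}}{1-\rho(\theta)\operatorname{artanh}\rho(\theta)}\ g(\theta)'W^*g(\theta). \tag{11}
$$

The estimand (11) involves no choice of $\bar\rho$, and its estimator is efficient under correct specification. The equivalence of (a) and (b) shows that conventional standard errors can be protected against all misspecification as soon as they can be protected against slight misspecification.

The threshold has a geometric source. Inequality (10) limits how fast $T$ can change along a path of distributions. Two correct models with endogeneity of opposite signs can be joined through misspecified models by rotating the Jacobian. Beyond $\rho^*$, this path is too short for $T$ to travel from one true value to the other.

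For scale, the first column of Kang's replication of Card's schooling study reports an ME standard error of 0.0366 and a conventional efficient standard error of 0.0404. Under homoskedasticity this corresponds to $\rho\approx0.42$, about half the threshold.

**Example: Linear IV (continued).** Take $\Sigma=I$, $W=W^*=I$, and $\Theta=(-1,1)$. Suppose that $G'g(0)=0$, so that $\theta_W=T_A=T_B=0$. Put $\eta=\|g(0)\|^2/\|G\|^2$, which is $J/\mu^2$ in (1). Equation (4) and Lemma 1 give

$$
\frac{V_{GMM}}{V_{ME}}=1+\eta,\qquad
\frac{V_{T_A}}{V_{ME}}=\frac{1+\eta}{(1+\eta/2)^2},\qquad
\frac{V_{T_B}}{V_{ME}}=\frac1{1+\eta}.
$$

Ratios below one do not contradict Kang's bound. The three estimands agree at this distribution but respond differently to perturbations of it.

**Remark 2 (Estimated weights).** Let $\xi$ denote $(W,c,M)$ for $T_B$, or $(\Omega,Q)$ for $T_A$. The implicit function argument in Lemma 1 shows that $T(\gamma;\xi)$ is jointly smooth. Hence (3) holds for $T(\widehat\gamma;\widehat\xi)-T(\gamma;\widehat\xi)$ with any consistent $\widehat\xi$.

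Estimation of $\xi$ can also be ignored in the target when the moments are small, as with a low first-stage $R^2$. Suppose that

- $\gamma_n/r_n\to\gamma\in\mathcal G$, where $r_n\to0$ and $\sqrt n\,r_n\to\infty$;
- $\sqrt n(\widehat\gamma-\gamma_n)\overset d\to N(0,\Sigma)$;
- $\widehat\xi-\xi_n=O_p(n^{-1/2})$ and $\xi_n\to\xi$.

Since $T$ is unchanged when $\gamma$ is rescaled, a mean value expansion at $(\gamma_n/r_n,\xi_n)$ gives

$$
\sqrt n\,r_n\big(T(\widehat\gamma;\widehat\xi)-T(\gamma_n;\xi_n)\big)\overset d\longrightarrow N(0,V_T(\gamma)).
$$

In this regime $J/\mu^2$ need not vanish. With a fixed misspecified $\gamma$ and the target $T(\gamma;\xi)$, estimating $\xi$ adds a first-order term, as it does for GMM. Our bounds do not cover that term.

## 6 Conclusion

In linear moment models, the minimax cost of doing without the misspecification-efficient oracle is the factor $1/(1-\bar\rho^2)$. The further, unbounded loss of GMM comes from its definition of the pseudo-true value. Under homoskedasticity, a suitable estimand even restores conventional standard errors, exactly up to the correlation $\rho^*$.

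Several questions remain. For general $\Theta$ and $p>1$, our proof of (9) uses a separate estimand for each $a$, and we do not know whether a single vector estimand suffices. We have not studied many-instrument bias, which shrinkage may increase. Finally, the ME bound varies with the target in nonlinear models, so the benchmark itself would have to be reconsidered there.

## Appendix: Proofs

We begin with two lemmas.

**Lemma 1.** *Let $K$ be open, bounded and convex. Let $D$ be smooth and positive on $K$, tend to zero at its boundary, and satisfy $\nabla^2D<0$. Suppose that $G$ has rank $p$ and $g$ has no zero on the boundary of $K$. Then $\|g\|_W^2/D$ has a unique minimizer $T(\gamma)$ in $K$, which is the unique root of*

$$
\Phi(\theta,\gamma)=G'Wg(\theta)-\tfrac12\|g(\theta)\|_W^2\,q(\theta),\qquad q=\nabla D/D.
$$

*The map $T$ is smooth. With $\lambda$ the minimum value, at the root*

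$$
\partial_\theta\Phi=G'WG-\tfrac\lambda2\nabla^2D. \tag{12}
$$

*Proof.* The criterion diverges at the boundary, so a minimizer exists and is a root. Conversely, let $\theta$ be a root and $\lambda$ the criterion value there. The function $\|g\|_W^2-\lambda D$ is strictly convex, with zero value and zero gradient at $\theta$. It is therefore positive elsewhere in $K$, so $\theta$ is the unique minimizer. Next,

$$
\partial_\theta\Phi=G'WG-q\,g'WG-\tfrac12\|g\|_W^2(\nabla^2D/D-qq').
$$

Substituting $g'WG=\frac12\|g\|_W^2q'$ gives (12). This matrix is positive definite, so the implicit function theorem applies. ∎

**Lemma 2.** *Let $\gamma\in\mathcal G_0$ have zero $\theta$. Every estimand $T$ satisfies $V_T\ge V_0(\theta)$ at $\gamma$. Equality implies $\partial T\,h=-A_0h(\theta)$ for all $h$, where $A_0=V_0(\theta)G'\Sigma_{11}(\theta)^{-1}$. Every estimand $t$ for $a'\theta$ satisfies $V_t\ge a'V_0(\theta)a$.*

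*Proof.* This is the classical Gauss–Markov argument. A perturbation with $h(\theta)=0$ preserves the zero, so $\partial T\,h=-Ah(\theta)$ for some matrix $A$. Subtracting $\epsilon Gv$ from $g$ moves the zero by $\epsilon v$, so $AG=I$. Hence

$$
V_T=A\Sigma_{11}A'=V_0+(A-A_0)\Sigma_{11}(A-A_0)'.
$$

The scalar case is identical, with $AG=a'$ and $a'A_0$ in place of $A_0$. ∎

**Proof of Theorem 1**

In this proof $|\cdot|$ denotes $\|\cdot\|_W$. Consider a chord of $\overline\Theta$ with distinct endpoints $\theta^0,\theta^1$ on the boundary. Put $v=\theta^1-\theta^0$, $\theta^s=\theta^0+sv$, $x=g(\theta^0)$ and $y=g(\theta^1)$. Then $D(\theta^s)=s(1-s)v'Mv$. For $0<s<1$,

$$
v'Mv\,\frac{|g(\theta^s)|^2}{D(\theta^s)}=\frac{1-s}{s}|x|^2+\frac{s}{1-s}|y|^2+2x'Wy.
$$

Suppose first that $g$ has no zero in $\overline\Theta$. The criterion diverges at the boundary, so it has a minimizer. By the arithmetic–geometric mean inequality, the right side above is minimized only where $(1-s)|x|=s|y|$. Its minimum is $(|x|+|y|)^2-|y-x|^2$. Uniqueness on every chord implies uniqueness on $\Theta$. Since $y-x=Gv$, any chord passing through $T_B(\gamma)=\theta^s$ satisfies

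$$
(1-s)|x|=s|y|,\qquad |x|+|y|=\|v\|_{H(\gamma)}. \tag{13}
$$

If instead $T_B(\gamma)=\theta^s$ is a zero of $g$, then $x=-sGv$, $y=(1-s)Gv$ and $\lambda=0$. So (13) holds in this case too.

If $T_B(\gamma)=T_B(\widetilde\gamma)$, there is nothing to prove. Otherwise take the chord through both points, and write them as $\theta^s$ and $\theta^r$. Define $\widetilde x,\widetilde y$ from $\widetilde\gamma$. Applying (13) to both moment functions gives

$$
(s-r)(|x|+|y|)=(1-r)|x|-r|y|=(1-r)(|x|-|\widetilde x|)-r(|y|-|\widetilde y|).
$$

The absolute value of the left side is $\|\theta^s-\theta^r\|_{H(\gamma)}$. That of the right side is at most $(1-r)|x-\widetilde x|+r|y-\widetilde y|$. This proves (6). ∎

**Proof of Corollary 1**

Lemma 1 with $K=\Theta$ shows that $T_B$ is smooth on $\mathcal G$, and it returns the zero on $\mathcal G_0$. Its first-order condition is $G'Wg(\theta)+\lambda M(\theta-c)=0$, which gives the formula in (7).

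For $k\ge0$, taking a Schur complement shows that the determinant in the statement, evaluated at $k$, equals

$$
\det(G'WG+kM)\ \min_{\theta\in\mathbb R^p}\{\|g(\theta)\|_W^2-kD(\theta)\}.
$$

The minimum is zero at $k=\lambda$ and negative for $k>\lambda$. Hence $\lambda$ is the largest root.

On $\mathcal G_0$, the term $\|g\|_W^2q$ in $\Phi$ has zero derivative at the root. Thus $\partial T_B=\partial\theta_W$ there.

Finally, let $\kappa=\sup_\Theta\operatorname{eig}_{\max}(W\Sigma_{11}(\theta))$. Take $\widetilde\gamma=\gamma+\epsilon h$ in (6), let $\epsilon\to0$, and use (2). This gives $\|\partial T_B\,h\|_H^2\le\kappa\|h\|^2_{\Sigma^{-1}}$. The matrix $H^{1/2}\partial T_B\Sigma^{1/2}$, and hence its transpose, has spectral norm at most $\sqrt\kappa$. Therefore $V_{T_B}\le\kappa H^{-1}$, and (8) follows from (2). ∎

**Proof of Corollary 2**

Let $\nu(h)=\max_{\theta\in\overline\Theta}\|h(\theta)\|_W$, which is a norm. By Theorem 1 with $\widehat\gamma$ as its first argument, coverage occurs whenever $\nu(\sqrt n(\widehat\gamma-\gamma))^2\le\widehat q$.

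Along any sequence in $\mathcal F$, pass to a subsequence on which the covariance matrices converge to some $\Sigma_\infty>0$. The moment bound gives $\widehat\Sigma\overset p\to\Sigma_\infty$ and, by Lyapunov's theorem, $\sqrt n(\widehat\gamma-\gamma_n)\overset d\to h\sim N(0,\Sigma_\infty)$. The distribution function of $\nu(h)^2$ is continuous and strictly increasing on $[0,\infty)$. Hence $\widehat q$ converges in probability to its $1-\alpha$ quantile, and the probability of the sufficient event tends to $1-\alpha$. ∎

**Proof of Theorem 2**

Write $\kappa=1/(1-\bar\rho^2)$.

*Lower bound.* After a linear reparametrization, take $a$ to be the first unit vector. After a linear transformation of the moments, take $W^*=I$. Fix $\theta\in\Theta$. Let the columns of $G$ be orthonormal eigenvectors of $\Sigma_{11}(\theta)$, the first belonging to its largest eigenvalue, and set $g(0)=-G\theta$. Then $\gamma\in\mathcal G_0$, $a'V_{ME}a=1$, and $a'V_0(\theta)a=1/(1-\rho(\theta)^2)$. Lemma 2 and a supremum over $\theta$ give the lower bound $\kappa$.

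*GMM.* Fix $G$ of rank $p$, $\theta\in\Theta$, and $b\ne0$ with $G'Wb=0$. Set $g(0)=-G\theta+sb$. As $s\to\infty$, both $\theta_W=\theta$ and $V_{ME}$ stay fixed. The coefficient of $s^2$ in (4) is positive definite because $\Sigma>0$, so the ratio diverges.

*Upper bound.* For ellipsoids, use (8). For unbounded $\Theta$, $\kappa=\infty$. For other bounded $\Theta$, we first extend $a'\theta$ from $\mathcal G_0$ and then smooth the extension.

The set of $\gamma$ with $\operatorname{rank}G=p$ is open, and it is connected because $m>p$. On this set define

$$
w(\gamma)=\sqrt{\kappa\,a'V_{ME}a},\qquad
d(\gamma^0,\gamma^1)=\inf\int_0^1w(\gamma_s)\|\dot\gamma_s\|_{\Sigma^{-1}}\,ds,
$$

where the infimum is over piecewise smooth paths in the set from $\gamma^0$ to $\gamma^1$.

Suppose that $\gamma^0,\gamma^1\in\mathcal G_0$ have zeros $\theta^0\ne\theta^1$, and put $v=\theta^1-\theta^0$. Along any such path, let

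$$
x_s=\|\gamma_s(\theta^0)\|_{W^*},\qquad y_s=\|\gamma_s(\theta^1)\|_{W^*},\qquad u_s=\frac{x_s}{x_s+y_s}.
$$

Since $x_s+y_s\ge\|G_sv\|_{W^*}>0$, the function $u$ is Lipschitz, with $u_0=0$ and $u_1=1$. By (2), almost everywhere,

$$
|\dot u_s|=\frac{|(1-u_s)\dot x_s-u_s\dot y_s|}{x_s+y_s}\le\frac{\sqrt\kappa\,\|\dot\gamma_s\|_{\Sigma^{-1}}}{\|G_sv\|_{W^*}}.
$$

The Cauchy–Schwarz inequality gives $\sqrt\kappa\,|a'v|\le w(\gamma_s)\|G_sv\|_{W^*}$. Hence $|a'v|\,|\dot u_s|\le w(\gamma_s)\|\dot\gamma_s\|_{\Sigma^{-1}}$, and integration yields

$$
|a'\theta^1-a'\theta^0|\le d(\gamma^0,\gamma^1). \tag{14}
$$

Now use the extension formula of McShane (1934),

$$
t(\gamma)=\inf_{\gamma^0\in\mathcal G_0}\{a'\theta^0+d(\gamma,\gamma^0)\},
$$

where $\theta^0$ is the zero of $\gamma^0$. This function is finite, and by (14) it equals $a'\theta$ on $\mathcal G_0$. It is 1-Lipschitz for $d$. In linear coordinates on $\gamma$ that make $\|\cdot\|_{\Sigma^{-1}}$ Euclidean, it is locally Lipschitz with $\|\partial t\|\le w$ almost everywhere.

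*Smoothing.* Fix $\epsilon>0$. We claim that every point of $\mathcal G$ has a neighborhood on which $t$ is a uniform limit of smooth functions that equal $t$ on $\mathcal G_0$ and have gradient norm at most $(1+\epsilon)w$. Away from $\mathcal G_0$, this follows by mollification and the continuity of $w$.

At a point of $\mathcal G_0$, choose smooth coordinates $(x,y)$ that are orthonormal at that point and in which $\mathcal G_0=\{y=0\}$. On a small product of balls, the coordinate change is as close to an isometry, and $w$ is as close to a constant, as we wish. For small $\eta>0$, set

$$
f(x,y)=t\big(x,(1-\eta/\|y\|)_+\,y\big).
$$

The inner map is nonexpansive, so the Lipschitz constant of $f$ is at most that of $t$. Also $f$ equals the smooth function $t(x,0)$ when $\|y\|\le\eta$. Its mollification $f_\delta$ at radius $\delta<\eta$ therefore satisfies $f_\delta(\cdot,0)\to t(\cdot,0)$ locally in $C^1$ as $\delta\to0$. On a smaller neighborhood, the functions $f_\delta(x,y)-f_\delta(x,0)+t(x,0)$, with $\eta$ and then $\delta$ small, prove the claim.

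Take a locally finite smooth partition of unity $\phi_1,\phi_2,\dots$ with compact supports in these neighborhoods. Choose approximants $t_k$ with $|t_k-t|\,\|\partial\phi_k\|\le2^{-k}\epsilon w$. Then $\widetilde t=\sum_k\phi_kt_k$ is an estimand. Since $\sum_k\partial\phi_k=0$,

$$
\|\partial\widetilde t\|=\Big\|\sum_k\phi_k\,\partial t_k+\sum_k(t_k-t)\,\partial\phi_k\Big\|\le(1+2\epsilon)w.
$$

Thus $V_{\widetilde t}\le(1+2\epsilon)^2\kappa\,a'V_{ME}a$. Letting $\epsilon\to0$ proves (9). ∎

**Proof of Theorem 3**

Clearly (a) implies (b).

All statements are invariant under affine reparametrization of $\theta$ and nonsingular linear transformation of the moments. When $\Sigma=\Omega\otimes Q$, write

$$
(1,\theta')\Omega(1,\theta')'=\omega+(\theta-c)'\Omega_{22}(\theta-c).
$$

Replacing $\theta$ by $\omega^{-1/2}\Omega_{22}^{1/2}(\theta-c)$ and $g$ by $(\omega Q)^{-1/2}g$ makes $\Sigma=I$. In these coordinates,

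$$
W^*=I,\qquad\Sigma_{11}(\theta)=(1+\|\theta\|^2)I,\qquad\rho(\theta)=\frac{\|\theta\|}{\sqrt{1+\|\theta\|^2}}. \tag{15}
$$

*Step 1: (c) implies (a).* Use (15) and put $r=\|\theta\|$. The criterion in (11) is $\|g\|^2/D$, with

$$
D(\theta)=\sqrt{1+r^2}-r\operatorname{arsinh}r.
$$

This function is smooth in $\theta$. It is positive on the ball $K=\{\rho<\rho^*\}$ and zero on its boundary. Let $P=\theta\theta'/r^2$. With the formulas interpreted by continuity at zero,

$$
\nabla D=-\frac{\operatorname{arsinh}r}{r}\,\theta,\qquad
-\nabla^2D=\frac{P}{\sqrt{1+r^2}}+\frac{\operatorname{arsinh}r}{r}(I-P)>0.
$$

Since $\Theta\subset K$, Lemma 1 shows that $T_A$ is an estimand.

Evaluate all quantities at $\theta=T_A(\gamma)$, and put $B=G-gq'$. The first-order condition $G'g=\frac12\|g\|^2q$ gives

$$
B'B=G'G,\qquad B'g=-\tfrac12\|g\|^2q.
$$

Perturbing $(g(0),G)$ by $(z,Z)$ changes $\Phi$ to first order by $B'(z+Z\theta)+Z'g$. When the entries of $(z,Z)$ are uncorrelated with unit variance, this vector has covariance matrix

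$$
\begin{aligned}
U&=(1+r^2)B'B+\|g\|^2I+B'g\theta'+\theta g'B\\
&=(1+r^2)G'G+\lambda\big\{\sqrt{1+r^2}\,P+D\,(I-P)\big\}.
\end{aligned}
$$

Since $\operatorname{arsinh}r\ge r/\sqrt{1+r^2}$, we have $D\le\sqrt{1+r^2}\le(1+r^2)\operatorname{arsinh}(r)/r$. With $E=-\frac\lambda2\nabla^2D$, it follows that

$$
U\le(1+r^2)(G'G+2E)\le(1+r^2)(G'G+E)(G'G)^{-1}(G'G+E).
$$

By (12),

$$
V_{T_A}=(G'G+E)^{-1}U(G'G+E)^{-1}\le(1+r^2)(G'G)^{-1}=V_0(\theta).
$$

*Step 2: (b) implies Kronecker form.* Along any smooth path in the open set where (10) holds, $\theta=T(\gamma)$ satisfies

$$
\|G\dot\theta\|^2_{\Sigma_{11}(\theta)^{-1}}\le\|\dot\gamma\|^2_{\Sigma^{-1}}. \tag{16}
$$

Fix $\theta_0\in\Theta$, $v\ne0$, and $G_0$ of rank $p$. Put $\theta_s=\theta_0+sv$, $L_s=L(\theta_s)$ and $S_s=\Sigma_{11}(\theta_s)$. On a short compact interval around zero, solve the linear differential equation

$$
\dot\gamma_s=-\Sigma L_s'\ell_s,\qquad\ell_s=S_s^{-1}G_sv,\qquad\gamma_0=\operatorname{vec}[-G_0\theta_0,G_0],
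$$

where $G_s$ is the Jacobian part of $\gamma_s$. The derivative of $L_s\gamma_s$ is $G_sv-S_s\ell_s=0$. So $\gamma_s\in\mathcal G_0$, with zero $\theta_s$. Moreover, $\|\dot\gamma_s\|^2_{\Sigma^{-1}}=v'\mathcal I_sv$, where $\mathcal I_s=G_s'S_s^{-1}G_s$.

Let $b_s\in\mathbb R^m$ be smooth, vanish at the endpoints, and satisfy $G_s'S_s^{-1}b_s=0$. Define $e_s$ by

$$
T\big(\gamma_s+\epsilon\operatorname{vec}[b_s,0]\big)=\theta_s+e_s.
$$

By (10), equality holds in Lemma 2 at each $\gamma_s$. The derivative of $T$ in the direction $\operatorname{vec}[b_s,0]$ is therefore zero. Since $T$ is $C^1$, we have $\sup_s\|e_s\|=o(\epsilon)$, and $\dot e_s$ is bounded. Also $e_s=0$ at the endpoints. Applying (16) to the perturbed path gives, uniformly in $s$,

$$
(v+\dot e_s)'\mathcal I_s(v+\dot e_s)\le v'\mathcal I_sv-2\epsilon\,\ell_s'\dot b_s+o(\epsilon).
$$

Drop the nonnegative term $\dot e_s'\mathcal I_s\dot e_s$ and integrate. Integration by parts shows that $\int v'\mathcal I_s\dot e_s\,ds=o(\epsilon)$. Since $\epsilon$ may have either sign, $\int\ell_s'\dot b_s\,ds=0$, that is, $\int\dot\ell_s'b_s\,ds=0$.

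Choose $b_s$ to be the orthogonal projection of $\dot\ell_s$ on the null space of $G_s'S_s^{-1}$, multiplied by a smooth function that is positive inside the interval and zero at its ends. The projection must then vanish. In particular, $S_0\dot\ell_0$ lies in the column space of $G_0$.

Let $C=\operatorname{Cov}(G(X)v,g(X,\theta_0))$. At $s=0$ we have $\dot S=C+C'$ and $\dot Gv=-C\ell_0$. Hence

$$
S_0\dot\ell_0=-(2C+C')S_0^{-1}G_0v.
$$

Fix $x\ne0$. Because $m>p$, the column spaces of the rank-$p$ matrices $G_0$ with $G_0v=x$ intersect in the span of $x$. Every $x$ is thus an eigenvector of $(2C+C')S_0^{-1}$, so $2C+C'=kS_0$ for a scalar $k$. Transposing gives $C=C'=kS_0/3$.

This holds for all $v$ and all $\theta_0\in\Theta$. Every directional derivative of $\Sigma_{11}(\theta)$ is therefore a multiple of $\Sigma_{11}(\theta)$, so $\Sigma_{11}/\operatorname{tr}\Sigma_{11}$ equals a constant matrix $Q$ on a ball. On that ball, the matrix polynomials $\Sigma_{11}(\theta)$ and $\operatorname{Cov}(G(X)v,g(X,\theta))$ are multiples of $Q$. So are their coefficients, which include every $m\times m$ block of $\Sigma$ up to transposition. Hence $\Sigma=\Omega\otimes Q$.

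*Step 3: (b) implies $\bar\rho\le\rho^*$.* By Step 2 we may use (15). Suppose that $\bar\rho>\rho^*$. Choose $\tau$ with $\rho^*<\tanh\tau<\bar\rho$, so that $\tau\tanh\tau>1$. For a small angle $\beta>0$, let $f=\operatorname{arsinh}(\sinh\tau\cos\beta)$. Then

$$
R^2:=f^2+\beta^2=\tau^2+(1-\tau\tanh\tau)\beta^2+O(\beta^4)<\tau^2. \tag{17}
$$

Put $k=2+\sinh^2\tau$ and $N=\tau\sqrt k$. Let $\mathbf e_j$ be the unit vectors of $\mathbb R^m$. For $s\in[-1,1]$, consider the path

$$
\begin{aligned}
g_s(0)&=-\tanh(fs)\,\mathbf e_1-\tanh f\,\tan\beta\ \mathbf e_2,\\
G_s&=\big[\operatorname{sech}(fs)\{\cos(\beta s)\mathbf e_1+\sin(\beta s)\mathbf e_2\},\ N\mathbf e_3,\dots,N\mathbf e_{p+1}\big].
\end{aligned}
$$

Its endpoints lie in $\mathcal G_0$, with zeros $(\pm\sinh\tau,0,\dots,0)'$. Direct differentiation gives $\|\dot\gamma_s\|^2=R^2\operatorname{sech}^2(fs)$.

At $\beta=0$ the whole path lies in $\mathcal G_0$, with zeros $(\sinh(\tau s),0,\dots,0)'$. For small $\beta$ it therefore lies in the open set of (b). Write $T(\gamma_s)=(x_s,y_s')'$, where $y_s\in\mathbb R^{p-1}$ is absent if $p=1$. By continuity, $1+x_s^2\le k$ for small $\beta$.

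Dividing (16) by $\operatorname{sech}^2(fs)\le1$ gives

$$
\dot x^2+N^2\|\dot y\|^2\le R^2(1+x^2+\|y\|^2).
$$

Consequently,

$$
\frac{\dot x^2}{1+x^2}\le R^2+\tau^2\big(\|y\|^2-\|\dot y\|^2\big).
$$

Since $y_{-1}=y_1=0$, Wirtinger's inequality gives $\int\|y\|^2\le(2/\pi)^2\int\|\dot y\|^2$. Together with the Cauchy–Schwarz inequality, this yields

$$
2\tau^2=\frac12\Big(\int_{-1}^1\frac{\dot x}{\sqrt{1+x^2}}\,ds\Big)^2\le\int_{-1}^1\frac{\dot x^2}{1+x^2}\,ds\le2R^2,
$$

which contradicts (17). ∎
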